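\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\expct}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof that Max-Cut Separates\\ a Balanced Mixture of Two Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample contains $N$ points from each of two product distributions on $\{0,1\}^K$, whose centers are at squared distance $K\gamma$. \citet{Zhou08} proved that, with Hamming distances as edge weights, the maximum balanced cut is the correct partition with high probability once $K=\Omega(\ln N/\gamma)$ and $KN=\Omega(\ln N\log\log N/\gamma^2)$. We give a short, self-contained proof. The margin by which the correct partition beats another cut is an inner product of two independent random vectors. A single Chernoff bound for this inner product is strong enough for a union bound over all cuts, in every range of the parameters. The only tools are Hoeffding's lemma and a Gaussian integral in two variables. The proof also removes the factor $\log\log N$ and gives small explicit constants.
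\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that individuals from two populations have been typed at $K$ genetic markers, and that we want to sort them by population. One marker says very little, since its frequency is nearly the same in both populations. The sample may also be too small to estimate these frequencies. The question is how many markers suffice to place every individual correctly, and how this number falls as the sample grows. We work in the balanced two-population model of \citet{Zhou06,Zhou08}.

\medskip
\noindent{\bf Statistical Model:}
The individuals $1,\ldots,2N$ are divided into two unknown sets $P_1$ and $P_2$ of size $N\ge 2$. Population $a\in\{1,2\}$ has an unknown center $(p_a^1,\ldots,p_a^K)\in[0,1]^K$. For each individual $i$ we observe a vector $z_i=(z_i^1,\ldots,z_i^K)\in\{0,1\}^K$. The $2NK$ bits are independent, and $\prob{z_i^k=1}=p_a^k$ for $i\in P_a$. We write
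\[
\delta_k=p_1^k-p_2^k,\qquad \gamma=\frac1K\sum_{k=1}^K\delta_k^2,
\]
and assume that $\gamma>0$. Our bounds are stated in terms of the signal-to-noise ratio
\begin{equation}
\label{eq:theta}
\theta=\frac{2NK\gamma^2}{1+2N\gamma},
\qquad\text{that is,}\qquad
\frac1\theta=\frac{1}{K\gamma}+\frac{1}{2NK\gamma^2}.
\end{equation}

\begin{theorem}
\label{thm:main}
Form the complete graph on the $2N$ individuals, and weight each edge $\{i,j\}$ by the Hamming distance between $z_i$ and $z_j$. With probability at least $1-2N^2e^{-\theta/2}$, the partition $(P_1,P_2)$ is the unique balanced cut of maximum weight. In particular, if
\begin{equation}
\label{eq:conditions}
K\ge \frac{c\ln N}{\gamma}\qquad\text{and}\qquad KN\ge\frac{c\ln N}{\gamma^2}
\end{equation}
for some $c>0$, then this holds with probability at least $1-2N^{2-c/3}$.
\end{theorem}

For example, $c=12$ gives failure probability at most $2/N^2$. Theorem~1 of \citet{Zhou08} asserts success probability $1-1/\mathrm{poly}(N)$ under conditions of the form (\ref{eq:conditions}), with an extra factor $\log\log N$ in the second one. It is proved there for $N\ge4$, where this factor is bounded below by a positive constant. Hence Theorem~\ref{thm:main} contains it. The companion statement of that paper, for inner-product weights, is contained in Theorem~\ref{thm:min-cut} below.

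Our contribution is the proof. The original argument excludes a bad event for every node and another for every cut. It bounds the latter by a dyadic decomposition into $(\log N)^K$ blocks, which is the source of the factor $\log\log N$. It then applies Azuma's inequality conditionally, transfers the estimate between conditioned probability spaces, and treats three ranges of $N$ separately. We replace all of these steps by the computation of one exponential moment. Like the original, our result describes the optimal cut and does not give an efficient algorithm for finding it.

\subsection{Related Work}
\label{sec:related}

The closest work is that of \citet{Zhou06,Zhou08}, together with \citet{CHRZ07}, who assume two independent draws at each marker. From them we keep the plan of comparing each cut directly with the correct one, and of grouping cuts by the number of swapped nodes. The inner-product score is also taken from \citet{Zhou08}, who credits \citet{FM99} for the inspiration.

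Most later work concerns efficient algorithms. \citet{BCFZ09} analyze spectral methods in the present model when $N=\Omega(1/\gamma)$. For sub-Gaussian mixtures, \citet{GV19} and \citet{Zhou24} prove that semidefinite relaxations of $k$-means and of max-cut, respectively, misclassify a fraction of the points that is exponentially small in $\min\{K\gamma,NK\gamma^2\}$. It is thus already known that exact recovery does not need the factor $\log\log N$. For Gaussian mixtures, \citet{EGV24} analyze exact $k$-means with any number of clusters. Sharp Gaussian thresholds have been obtained by spectral initialization followed by Lloyd iterations \citep{Nda22}, by eigenvector perturbation \citep{AFW22}, and by dual certificates \citep{CY21,CY26}. These papers address harder questions than ours and use correspondingly heavier tools. For instance, the analysis of \citet{Zhou24} combines a Hanson--Wright inequality, an operator norm bound for the centered Gram matrix, and a uniform estimate near the true solution. None of these is needed here.

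Our one analytic device is standard. Inside the exponential moment of a bilinear form, independent sub-Gaussian variables may be replaced by Gaussian ones. This is a step in the proof of the Hanson--Wright inequality by \citet{RV13}; see also \citet[Lemma~6.2.3]{Ver18}. We use it for scalars and without centering, so that the linear and quadratic fluctuations are handled together. For Gaussian mixtures, the related inner product of one point with the signed sum of all the others is studied by \citet{Nda22}, and through its exponential moment by \citet{AFW22}.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\begin{definition}
A {\em balanced cut} $(S,\bar S)$ is an unordered partition of $\{1,\ldots,2N\}$ into two sets of size $N$. The correct one is denoted by $\T=(P_1,P_2)$. The Hamming weight and the score of a cut are
\[
H(S,\bar S)=\sum_{i\in S}\sum_{j\in\bar S}\|z_i-z_j\|_2^2,
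\qquad
\score(S,\bar S)=\sum_{i\in S}\sum_{j\in\bar S}\ip{z_i,z_j}.
\]
\end{definition}

Here we have used that the Hamming distance between bit vectors is their squared Euclidean distance. We need two classical facts. The first is Hoeffding's lemma for a single bit.

\begin{lemma}[\citealp{Hoe63}]
\label{lem:hoeffding}
If $\xi\in\{0,1\}$ has mean $p$, then $\expct{e^{s\xi}}\le e^{sp+s^2/8}$ for all $s\in\R$.
\end{lemma}
\begin{proof}
The function $\psi(s)=\ln(1-p+pe^s)$ satisfies $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le 1/4$.
\end{proof}

The second follows by completing the square. For a symmetric positive definite $2\times2$ matrix $Q$ and a vector $v\in\R^2$,
\begin{equation}
\label{eq:gauss}
\int_{\R^2}e^{-w^\top Qw+2v^\top w}\,dw=\frac{\pi}{\sqrt{\det Q}}\;e^{v^\top Q^{-1}v}.
\end{equation}

\section{The Approach}
\label{sec:approach}

In a balanced cut, every node meets exactly $N$ cut edges. Expanding the squares in $H$ therefore gives
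\begin{equation}
\label{eq:hamming}
H(S,\bar S)=N\sum_{i=1}^{2N}\|z_i\|_2^2-2\,\score(S,\bar S).
\end{equation}
The first term does not depend on the cut, so it is enough to prove the following.

\begin{theorem}
\label{thm:min-cut}
With probability at least $1-2N^2e^{-\theta/2}$, every balanced cut $(S,\bar S)\neq\T$ satisfies $\score(S,\bar S)>\score(\T)$.
\end{theorem}

\subsection{Key Idea: The Difference of Two Cuts Factors}

Fix a balanced cut $(S,\bar S)\ne\T$, and name its sides so that $S$ contains at least half of $P_1$. Put
\[
L=|\bar S\cap P_1|=|S\cap P_2|,\qquad M=N-L,\qquad\text{so that}\quad 1\le L\le N/2\le M.
\]
We call the $2L$ nodes in $\bar S\cap P_1$ and $S\cap P_2$ {\em swapped}, and the other $2M$ nodes {\em unswapped}. Add up the bit vectors in each of the four groups:
\[
U=\sum_{i\in\bar S\cap P_1}z_i,\qquad
V=\sum_{i\in S\cap P_2}z_i,\qquad
X=\sum_{i\in S\cap P_1}z_i,\qquad
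Y=\sum_{i\in\bar S\cap P_2}z_i.
\]

\begin{proposition}
\label{pro:factor}
Let $A=U-V$ and $B=X-Y$. Then $\score(S,\bar S)-\score(\T)=\ip{A,B}$. Moreover, the $2K$ coordinates $A^1,\ldots,A^K,B^1,\ldots,B^K$ are independent.
\end{proposition}
\begin{proof}
By bilinearity, the difference of the two scores is
\[
\ip{X+V,\,Y+U}-\ip{X+U,\,Y+V}=\ip{U-V,\,X-Y}.
\]
The coordinate $A^k$ depends only on the $k$th bits of the swapped nodes, and $B^k$ only on the $k$th bits of the unswapped nodes. These $2K$ sets of bits are disjoint.
\end{proof}

The identity is a regrouping of equation~(2) of \citet{Zhou08}, and the coordinates of $A$ appear there in the bounds on the martingale increments. In the factored form, the difference is a sum of $K$ independent terms $A^kB^k$. We can therefore work with one feature at a time, and no conditioning on a good value of $A$ is needed.

\section{Concentration for a Single Cut}
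\label{sec:concentration}

The cut remains fixed in this section. We first bound the exponential moment of one term.

\begin{lemma}
\label{lem:one-feature}
Let $0<t<1/N$ and $u=t^2LM$, so that $u<1$. For every $k$,
\[
\ln\expct{e^{-2tA^kB^k}}\le\frac{LM}{1-u}\left(\frac{t^2}{2}+(Nt^2-2t)\,\delta_k^2\right).
\]
\end{lemma}
\begin{proof}
Let $G$ and $G'$ be normal variables with means $L\delta_k$ and $M\delta_k$ and variances $L/2$ and $M/2$, independent of each other and of the sample. Apply Lemma~\ref{lem:hoeffding} to each of the $2L$ bits in $A^k$ and each of the $2M$ bits in $B^k$. For all $s\in\R$ this gives
\[
\expct{e^{sA^k}}\le e^{sL\delta_k+s^2L/4}=\expct{e^{sG}},
\qquad
\expct{e^{sB^k}}\le e^{sM\delta_k+s^2M/4}=\expct{e^{sG'}}.
\]
Use the first inequality with $B^k$ held fixed and $s=-2tB^k$. Then use the second with $G$ held fixed and $s=-2tG$. By independence and Tonelli's theorem,
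\begin{equation}
\label{eq:replace}
\expct{e^{-2tA^kB^k}}\le\expct{e^{-2tGB^k}}\le\expct{e^{-2tGG'}}.
\end{equation}
The pair $(G,G')$ has density $(\pi\sqrt{LM})^{-1}e^{-(x-L\delta_k)^2/L-(y-M\delta_k)^2/M}$. Expanding the squares and writing $w=(x,y)^\top$, we get
\[
\expct{e^{-2tGG'}}=\frac{e^{-N\delta_k^2}}{\pi\sqrt{LM}}\int_{\R^2}e^{-w^\top Qw+2v^\top w}\,dw,
\qquad
Q=\begin{pmatrix}1/L&t\\ t&1/M\end{pmatrix},\quad
v=\begin{pmatrix}\delta_k\\ \delta_k\end{pmatrix}.
\]
Here $\det Q=(1-u)/(LM)>0$ and $v^\top Q^{-1}v=\delta_k^2\,(N-2tLM)/(1-u)$. So (\ref{eq:gauss}) yields
\[
\ln\expct{e^{-2tGG'}}=\frac12\ln\frac1{1-u}+\frac{LM\,(Nt^2-2t)\,\delta_k^2}{1-u}.
\]
The lemma follows from (\ref{eq:replace}) and $\ln\frac1{1-u}\le\frac{u}{1-u}=\frac{t^2LM}{1-u}$.
\end{proof}

\begin{lemma}
\label{lem:one-cut}
$\prob{\score(S,\bar S)\le\score(\T)}\le e^{-\theta LM/N}$.
\end{lemma}
\begin{proof}
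Take $t=2\gamma/(1+2N\gamma)$. Then $0<t<1/N$, and
\[
\frac{t^2}{2}+(Nt^2-2t)\gamma=\frac{t^2(1+2N\gamma)}{2}-2t\gamma=-t\gamma=-\frac{\theta}{NK}.
\]
Apply Proposition~\ref{pro:factor}, Markov's inequality and Lemma~\ref{lem:one-feature}, and recall that $\sum_k\delta_k^2=K\gamma$. The probability in question is
\[
\prob{\ip{A,B}\le0}\le\expct{e^{-2t\ip{A,B}}}=\prod_{k=1}^K\expct{e^{-2tA^kB^k}}
\le\exp\left(-\frac{LM}{1-u}\cdot\frac{\theta}{N}\right)\le e^{-\theta LM/N}.\qedhere
\]
\end{proof}

\section{Putting the Cuts Together}
\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:min-cut}]
Let $q=N^2e^{-\theta/2}$. We may assume that $q\le1/2$, since otherwise the claim is empty. A cut is determined by its swapped nodes, so at most $\binom NL^2\le N^{2L}$ cuts have a given value of $L$. By Lemma~\ref{lem:one-cut} and $N-L\ge N/2$, the probability that some balanced cut other than $\T$ has score at most $\score(\T)$ is bounded by
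\begin{equation}
\label{eq:union}
\sum_{L=1}^{\lfloor N/2\rfloor}\binom NL^2e^{-\theta L(N-L)/N}\le\sum_{L\ge1}q^L\le 2q.
\end{equation}
This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Theorem~\ref{thm:min-cut} and (\ref{eq:hamming}). Under (\ref{eq:conditions}), equation (\ref{eq:theta}) gives $1/\theta\le 3/(2c\ln N)$, and hence $2N^2e^{-\theta/2}\le2N^{2-c/3}$.
\end{proof}

\begin{remark}
A more careful count in (\ref{eq:union}) improves the failure probability in both theorems to $2e^3Ne^{-\theta/2}$. Indeed, since $\ln(ex)\le x$ and $L\le 2LM/N$,
\[
\ln\binom NL\le L\ln\frac{eN}{L}=\Big(\frac{LM}{N}+\frac{L^2}{N}\Big)\ln\frac{eN}{L}
\le\frac{LM}{N}\ln(eN)+L\le\frac{LM}{N}\ln(e^3N).
\]
Let $r=e^3Ne^{-\theta/2}$, and assume as before that $r\le1/2$. The $L$th term on the left of (\ref{eq:union}) is then at most $r^{2LM/N}\le r^L$, and the sum is at most $2r$.

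Thus $\theta\ge(2+\varepsilon)\ln N$ suffices for exact recovery with probability tending to one, for any fixed $\varepsilon>0$. For comparison, with $n=2N$ the equation $\theta=2\ln n$ reads
\[
K\gamma=\Big(1+\sqrt{1+\tfrac{2K}{n\ln n}}\Big)\ln n .
\]
This is the sharp threshold for a mixture of two spherical Gaussians of variance $1/4$, the largest variance that a bit can have \citep{Nda22,CY21}. We do not claim a matching lower bound in the Boolean model.
\end{remark}

\end{document}
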